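# Linear Regression with Adaptively Limited Observation: A Computational Threshold at log d Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression when the visible attributes of each example are chosen by a third party, who reads them in $r$ rounds and adapts each round to the values already seen. Such data are missing at random, and in the Gaussian model polynomially many examples always suffice to approach the Bayes risk. We determine when this can be done in polynomial time.

We give an algorithm whose running time is $2^{O(r)}$ times a polynomial in the dimension $d$, the condition number and the inverse accuracy. It assumes nothing else about the selection rule. Conversely, suppose that $r$ grows faster than $\log d$. Then, under the sparse learning parity with noise assumption, no polynomial-time algorithm beats the constant predictor, even when the Bayes risk tends to zero and the selection rule is known.

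## 1. Introduction

A medical record contains only the tests that somebody decided to order. These decisions come in stages, with one panel of results suggesting the next. A statistician who later tries to predict an outcome sees a different set of attributes in almost every record, and that set depends on the data.

Hazan and Koren (2012) showed that limited observation costs little in least-squares regression when the learner selects the attributes. They closed by asking about attributes that are instead missing. If the missing set is independent of the data, each second moment can be estimated from the records containing both of its variables. Under adaptive selection these averages are biased.

The classical remedy is due to Rubin (1976): the selection rule factors out of the likelihood and may be ignored. But the likelihood is not concave, and the EM algorithm need not find its maximum. This leaves a basic question: *can a linear model be learned efficiently from attributes that somebody else has adaptively selected?*

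We answer it for jointly Gaussian data, the standard model of the missing-data literature. The answer is governed by the number of rounds of adaptivity.

| Rounds $r$ | Examples that suffice | Polynomial time? |
|:-:|:-:|:-:|
| $1$ | $\tilde O(d^2/\varepsilon^2)$ | yes (pairwise moments, known) |
| $O(\log d)$ | $\tilde O(d^2/\varepsilon^2)$ | **yes** (Theorem 3.1) |
| $\omega(\log d)$ | $\tilde O(d^2/\varepsilon^2)$ | **no**, under sparse LPN (Theorem 2.1) |
| $d^{1/100}$ | $\tilde O(d^2/\varepsilon^2)$ | **no**, under standard LPN (Theorem 2.1) |

Table 1. Reaching excess risk $\varepsilon$ at polynomial condition number. The middle column allows unbounded computation.

One phenomenon explains both sides. By choosing what to read next, an observer can shrink a Gaussian statistic by a constant factor per round, and typically no faster. After $O(\log d)$ rounds, every covariance that matters still leaves an inverse-polynomial trace in the data, and our algorithm follows these traces. With more rounds the observer can erase the trace of each individual covariance while preserving that of their product, which turns regression into a noisy parity problem.

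### 1.1. Related work

Learner-chosen attributes were studied by Ben-David and Dichterman (1998), Cesa-Bianchi et al. (2010), Hazan and Koren (2012) and Bullins et al. (2016). For attributes missing independently of the data, see Loh and Wainwright (2011), the local analysis of EM by Balakrishnan et al. (2017), and Kou et al. (2027).

Our observers are a batched form of the sequential mechanisms of Robins and Gill (1997). For Gaussian data missing at random, the likelihood has a closed-form maximizer when the patterns are nested (Anderson, 1957). In general one resorts to EM (Dempster et al., 1977). Le Morvan et al. (2020) derive the Bayes predictor in this model and approximate it by a neural network. Ayme et al. (2022) give pattern-by-pattern rates, which can be exponential in $d$.

Recent algorithms and lower bounds concern other models: coarse observations of a Gaussian with known covariance (Fotakis et al., 2021), and missingness that depends on the hidden values (Bhattacharyya et al., 2025; Verchand et al., 2026; Caramanis et al., 2026). We know of no published result that locates a computational threshold in the adaptivity, or that proves hardness of unrestricted prediction from Gaussian data missing at random.

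Several of our tools are borrowed. The Newton correction in Section 3 is Le Cam's one-step estimator. Turning a noisy bit into a Gaussian is a standard device in average-case reductions (Ma and Wu, 2015; Brennan et al., 2018). Steering a martingale towards a point is studied by Gurel-Gurevich et al. (2014). The selection of successful links in Section 4.2 is modelled on quantum repeaters (Briegel et al., 1998).

## 2. Setting and Result Statement

### 2.1. Linear regression with an adaptive observer

An example $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ is drawn from $\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $\mathbf E y^2=1$. We call $\Sigma$ *$\kappa$-conditioned* if its eigenvalues lie in $[1/\kappa,\kappa]$.

An **$r$-round observer** reads a possibly empty batch of new attributes in each of $r$ rounds. Each batch is an arbitrary function of a private random seed and of the values read in earlier rounds. The **record** lists the attributes in the order read, with their values. A batch is listed in increasing order of index.

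The learner receives independent pairs (record, $y$). It outputs a predictor $h$, of any form, that is applied to a fresh record from the same observer. The risk is $L(h)=\mathbf E(h-y)^2$, so the zero predictor has risk $1$.

For a list $J$, let $\Sigma_J$ be the corresponding principal submatrix. Given the seed, the event that the observer reads the list $J$ is determined by $\mathbf x_J$. This has two consequences.

- The density of a record is the Gaussian density of $\mathbf x_J$ times a factor that does not depend on $\Sigma$. In particular, the data are missing at random.
- Given the seed and any prefix of the record, the example is distributed as a Gaussian conditioned on the values in that prefix.

Thus the Bayes predictor is $h_\Sigma=\Sigma_{yJ}\Sigma_J^{-1}\mathbf x_J$, and $L(h)-L(h_\Sigma)=\mathbf E(h-h_\Sigma)^2$.

### 2.2. Limitations on efficient regression

In the problem $\mathrm{XOR}(T,q)$, the secret consists of uniformly random functions $\sigma_1,\dots,\sigma_T:[q]\to\{\pm1\}$. A sample is a pair $(z,\beta)$ with $z$ uniform in $[q]^T$. In the *planted* case, $\beta$ equals
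$$\chi(z)=\prod_{t=1}^T\sigma_t(z_t),$$
flipped independently with probability $1/4$. In the *null* case, $\beta$ is an independent uniform sign. We use two forms of the learning parity with noise (LPN) assumption.

- **LPN** (Blum et al., 1993). No $\mathrm{poly}(n)$-time algorithm distinguishes the two cases of $\mathrm{XOR}(n,2)$ with constant advantage.
- **Sparse LPN** (cf. Feige, 2002; Alekhnovich, 2003). For every $c$ there is a $T$ such that no $\mathrm{poly}(n)$-time algorithm given $n^c$ samples does so for $\mathrm{XOR}(T,n)$.

The first is ordinary LPN with a random global sign. The second follows from the usual formulation with random $T$-subsets: split the variables into $T$ blocks, and keep the constant fraction of samples that have one variable in each block.

**Theorem 2.1.** *Fix $\gamma>0$. Assume either (i) sparse LPN and $r(d)/\log d\to\infty$, or (ii) LPN and $r(d)\ge d^{1/100}$. Then no $\mathrm{poly}(d)$-time learner has the following guarantee: for every $r(d)$-round observer and every $d^2$-conditioned $\Sigma$ with $L(h_\Sigma)\le d^{-1/200}$, it outputs with probability at least $2/3$ a polynomial-time predictor of risk at most $1-\gamma$.*

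*This remains true when the learner is given the observer.*

The obstacle is purely computational.

**Proposition 2.2.** *For every observer and every $\kappa$-conditioned $\Sigma$, a sample of size $O(d^2\varepsilon^{-2}\log^3(2d\kappa/\varepsilon))$ suffices to reach excess risk $\varepsilon$ with probability $2/3$.*

*Proof.* For $\kappa$-conditioned $W$ and $W'$ we have $|h_W-h_{W'}|\le2\kappa^3\|W-W'\|_F\|\mathbf x\|$. So a net of $(2d\kappa/\varepsilon)^{O(d^2)}$ matrices contains one with excess risk at most $\varepsilon/4$.

Clip predictions and labels to $[-B,B]$, with $B=O(\sqrt{\log(2/\varepsilon)})$. Clipping both does not increase the loss. Restoring the label adds at most $\varepsilon/4$ to the risk of a clipped predictor. Now minimize the clipped empirical loss over the net, and apply Hoeffding's inequality with a union bound. □

For estimating covariances, exponential dependence on $r$ is necessary unconditionally.

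**Theorem 2.3.** *For every large $r$ there are $d=O(r^2)$, two $O(r)$-conditioned covariances, and an $r$-round observer with the following properties. Under both covariances, attributes $1$ and $2$ are read together with probability $\Omega(1)$. Yet estimating $\Sigma_{12}$ to within $1/2$, with probability $2/3$ under both, requires $2^{\Omega(r)}$ examples.*

### 2.3. Our algorithmic results

Our algorithm (Theorem 3.1) reaches excess risk $\varepsilon$ in time
$$\mathrm{poly}(d,\kappa,1/\varepsilon)\cdot2^{O(r)}.$$
It does not know the observer, and it needs no complete records or repeated patterns. It also estimates every entry of $\Sigma$ whose two variables are seen together often enough. When this holds for all entries, it therefore recovers the least-squares regressor on all $d$ attributes. Combining it with Theorem 2.1 gives the threshold.

**Corollary 2.4.** *Assume sparse LPN. Regression against $r(d)$-round observers can be solved in time $\mathrm{poly}(d,\kappa,1/\varepsilon)$ if $r(d)=O(\log d)$, and cannot if $r(d)=\omega(\log d)$.*

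The upper bound counts arithmetic operations. In the lower bound, real numbers are rounded to polynomially many bits.

## 3. An algorithm for few rounds

We treat the label as one more attribute, read in an extra round, and rescale by $\kappa^{-1/2}$. After renaming parameters, $\mathbf x\sim\mathcal N(0,\Sigma)$ lies in $\mathbb R^d$ and $I/\kappa\preceq\Sigma\preceq I$.

Let $j_1,j_2,\dots$ be the attributes of a record, and let $J_k$ list the first $k$ of them (all of them, if there are fewer). Up to a constant, twice the negative log-likelihood of this prefix is
$$f_k(W)=\mathbf x_{J_k}^\top W_{J_k}^{-1}\mathbf x_{J_k}+\log\det W_{J_k}.$$

The algorithm lengthens the prefix one step at a time, and finds the new covariances by least squares. On its own, this could multiply the error by a polynomial at every step. We therefore follow each step by a Newton correction, which returns the error to the level of the sampling noise.

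Rare pairs of attributes have to be removed first. A triple $(k,i,j)$ *occurs* in a record if $j_k=j$ and $i\in J_k$. To *prune* a record by a set $G$ of triples, cut it just before the first step at which a triple outside $G$ occurs. The cut depends only on indices, so pruned records again come from an $r$-round observer. Define
$$E_k=\{\{i,j\}:(k',i,j)\in G\text{ for some }k'\le k\},\qquad I_{k,j}=\{i\ne j:(k,i,j)\in G\}.$$
In a pruned record, $f_k$ depends only on the entries of $W$ in $E_k$.

**Algorithm 1**

Input: $2m$ labelled records. Let $\alpha=\varepsilon^2/(36d^3)$.

1. Let $G$ contain all triples. While some triple of $G$ occurs in fewer than $2\alpha m$ of the first $m$ records, pruned by $G$, delete it from $G$.
2. Prune the other $m$ records by $G$, and use only these below.
3. For $k=1,\dots,d$:
   - **Extend.** For each $j$ with $(k,j,j)\in G$, take the records with $j_k=j$. Put $J=J_{k-1}$ and $\psi=W_J^{-1}\mathbf x_J$, padded with zeros. Let $\hat\theta\in\mathbb R^{I_{k,j}}$ minimize $\sum(x_j-\theta^\top\psi)^2$. Let $\hat\nu$ be the average of $(x_j-\hat\theta^\top\psi)^2+\hat\theta_J^\top W_J^{-1}\hat\theta_J$. Fill the entries of $E_k\setminus E_{k-1}$ by $W_{ij}=W_{ji}=\hat\theta_i$ and $W_{jj}=\hat\nu$, resolving conflicts arbitrarily.
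   - **Correct.** Take one Newton step, in the entries $E_k$, on the empirical average of $f_k$.
4. Output $W$ and the following predictor. Append the index of the label to the test record. If pruning would cut the result, predict $0$. Otherwise predict $h_W$.

**Theorem 3.1.** *For every $r$-round observer and every $\kappa$-conditioned $\Sigma$, Algorithm 1 uses $\mathrm{poly}(d,\kappa,1/\varepsilon)\cdot2^{O(r)}$ examples and operations. With probability at least $2/3$:*

*(a) its predictor $h$ satisfies $L(h)\le L(h_\Sigma)+\varepsilon$;*

*(b) $|W_{ij}-\Sigma_{ij}|\le\varepsilon$ for every pair $i,j$ that is read together with probability at least $\varepsilon$.*

### 3.1. Analysis

For a list $J$, let $\Sigma_J=CC^\top$ be the Cholesky factorization, and put $g=C^{-1}\mathbf x_J$. The first $a$ rows of $C$ and $C^{-1}$ depend only on $j_1,\dots,j_a$. By Section 2.1, each $g_a$ is standard normal given the seed and the earlier values.

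The first lemma is the only place where the number of rounds enters.

**Lemma 3.2.** *Let each $c_a$ be a function of $j_1,\dots,j_a$. Then for all $\delta>0$,*
$$\Pr\Big[\,\Big|\sum_ac_ag_a\Big|<\delta\Big(\sum_ac_a^2\Big)^{1/2}\Big]\le4^r\sqrt\delta .$$

*Proof.* Let $X_t$ and $V_t$ be the sums of $c_ag_a$ and of $c_a^2$ over the first $t$ rounds. The coefficients of a round are fixed when it begins. So, given the past, $X_t\sim\mathcal N(X_{t-1},s^2)$, where $s^2=V_t-V_{t-1}$ is already determined.

We claim that $X\sim\mathcal N(\mu,s^2)$ satisfies
$$\mathbf E|X|^{-1/2}\le3\max\{|\mu|,s\}^{-1/2}.$$
By scaling, there are two cases. If $s=1$, the density is at most $0.4$, so the expectation is at most $1+0.4\cdot4$. If $\mu=1$, the density on $[-\frac12,\frac12]$ is at most $\frac12$ for every $s$, so the expectation is at most $\sqrt2+\sqrt2$.

Let $Q_t=V_t^{1/4}|X_t|^{-1/2}$, with $Q_t=0$ when $V_t=0$. Since $V_t^{1/4}\le V_{t-1}^{1/4}+s^{1/2}$, the claim gives $\mathbf EQ_t\le3(\mathbf EQ_{t-1}+1)$. Hence $\mathbf EQ_r\le4^r$, and Markov's inequality finishes the proof. □

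**Lemma 3.3.** *If $m\ge\mathrm{poly}(d)/\alpha^2$, then with probability $0.9$ the following holds. Every triple of $G$ occurs in a fresh pruned record with probability at least $\alpha$, and a fresh record is cut with probability at most $3\alpha d^3$.*

*Proof.* Each deletion newly cuts fewer than $2\alpha m$ records, and there are at most $d^3$ deletions. There are at most $2^{d^3}$ sets $G$, each with $d^3+1$ relevant events. By Hoeffding's inequality, all their frequencies are within $\alpha$ of their probabilities. □

Fix such a $G$. Until the proof of Theorem 3.1, records are pruned. Set
$$\delta=\Big(\frac{\alpha}{2d\,4^r}\Big)^2,\qquad\lambda=\frac{\alpha\delta^2}{4d^2}.$$
The next lemma shows that both steps of the algorithm are well conditioned.

**Lemma 3.4.** *(a) For $\psi=\Sigma_{J_{k-1}}^{-1}\mathbf x_{J_{k-1}}$, we have $\mathbf E[\mathbb 1\{j_k=j\}\psi\psi^\top]\succeq\lambda I$ on $\mathbb R^{I_{k,j}}$.*

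*(b) For every symmetric $\Delta$ supported on $E_k$, the derivatives of $t\mapsto f_k(\Sigma+t\Delta)$ at $t=0$ satisfy $\mathbf Ef'=0$ and $\mathbf Ef''\ge\lambda\|\Delta\|_F^2$.*

*Proof.* (a) Let $J=J_{k-1}$, and let $v$ be a unit vector. Then $v^\top\psi=(C^{-1}v_J)^\top g$, and $\|C^{-1}v_J\|\ge\|v_J\|$. By Lemma 3.2, $|v^\top\psi|\ge\delta\|v_J\|$ except with probability $\alpha/2$. With probability at least $\alpha$, we have $j_k=j$ and $J$ contains a fixed largest coordinate of $v$. So the quadratic form is at least $\alpha\delta^2/(2d)\ge\lambda$.

(b) Let $J=J_k$. The observer's factor cancels from likelihood ratios, so for small $t$,
$$\mathbf E\exp\big(-\tfrac12(f_k(\Sigma+t\Delta)-f_k(\Sigma))\big)=1 .$$
Gaussian tails justify differentiating twice. This gives $\mathbf Ef'=0$ and $\mathbf Ef''=\frac12\mathbf E(f')^2$.

Write $C^{-1}\Delta_JC^{-\top}=U+U^\top$ with $U$ lower triangular. Row $b$ of $U$ depends only on $j_1,\dots,j_b$. With $u_b=\sum_{a<b}U_{ba}g_a$,
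$$f'=-2\sum_b\big(u_bg_b+U_{bb}(g_b^2-1)\big).$$
The summands are martingale differences. Using this and $\|C\|\le1$,
$$\mathbf Ef''=2\,\mathbf E\sum_b(u_b^2+2U_{bb}^2)\ge2\,\mathbf E\|Ug\|^2\ge2\,\mathbf E\|CUg\|^2. \tag{1}$$

The matrix $\dot C=CU$ is lower triangular and satisfies $\dot CC^\top+C\dot C^\top=\Delta_J$. It is therefore the derivative of the Cholesky factor in direction $\Delta$. Also $\|\Delta_J\|_F\le2\|\dot C\|_F$.

For each fixed attribute $j$, let $c^j$ be the derivative of the vector $C^{-1}\Sigma_{Jj}$ in direction $\Delta$. Its $a$-th coordinate depends only on $j_1,\dots,j_a$. If $j=j_b$, then $C^{-1}\Sigma_{Jj}$ is row $b$ of $C$, so $c^j$ is row $b$ of $\dot C$. Apply Lemma 3.2 to each of the $d$ vectors $c^j$. Except with probability $\alpha/2$,
$$\|\dot Cg\|\ge\delta\|\dot C\|_F\ge\tfrac\delta2\|\Delta_J\|_F .$$
With probability at least $\alpha$, the matrix $\Delta_J$ contains a fixed largest entry of $\Delta$, and then $\|\Delta_J\|_F\ge\|\Delta\|_F/d$. Substituting in (1) proves the claim. □

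**Lemma 3.5.** *There is $P=\mathrm{poly}(d,\kappa,1/\alpha,2^r)$ with the following property. If $\zeta\le1/(9P^4)$ and $m\ge P/\zeta^2$, then with probability $0.9$, after every iteration $k$ the Frobenius error of $W$ on $E_k$ is at most $2P\zeta$.*

*Proof.* For given $k$ and $j$, let $J=J_{k-1}$, $\mathbb 1_j=\mathbb 1\{j_k=j\}$ and $\theta^*=(\Sigma_{ij})_{i\in I_{k,j}}$. Define the following functions of $(W,\theta)$:
$$\psi=W_J^{-1}\mathbf x_J,\qquad\rho=x_j-\theta^\top\psi,\qquad\nu=\rho^2+\theta_J^\top W_J^{-1}\theta_J .$$
Consider the quantities
$$\mathbb 1_j,\quad\mathbb 1_j\psi\psi^\top,\quad\mathbb 1_j\psi\rho,\quad\mathbb 1_j(\nu-\Sigma_{jj}),\quad\nabla f_k,\quad\nabla^2f_k,\quad\|\mathbf x_{J_d}\|^2 .$$
At $(\Sigma,\theta^*)$, the third and fourth have mean zero by the Gaussian conditioning formula. The fifth has mean zero by Lemma 3.4. All have second moment $\mathrm{poly}(d,\kappa)$. By Chebyshev's inequality, with probability $0.9$ all their empirical averages at $(\Sigma,\theta^*)$ are within $\zeta$ of their means in Euclidean norm, for all $k$ and $j$. The rest of the proof is deterministic.

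Suppose the relevant entries of $W$ are within $1/(2\kappa)$ of $\Sigma$ in Frobenius norm, and $\|\theta\|\le2$. Then every inverse above has norm at most $2\kappa$. Each quantity is thus Lipschitz in $(W,\theta)$ with constant $\mathrm{poly}(d,\kappa)(1+\|\mathbf x_{J_d}\|^2)$. The empirical averages are therefore $Q$-Lipschitz for some $Q=\mathrm{poly}(d,\kappa)$.

Let $e\le1/P$ be the error when iteration $k$ begins. By Lemma 3.4(a), the empirical Gram matrix has eigenvalues at least $\lambda-\zeta-Qe\ge\lambda/2$. The normal equations give
$$\|\hat\theta-\theta^*\|\le2(\zeta+Qe)/\lambda.$$
The average of $\mathbb 1_j$ is at least $\alpha/2$, so
$$|\hat\nu-\Sigma_{jj}|\le2\big(\zeta+Qe+Q\|\hat\theta-\theta^*\|\big)/\alpha .$$
For a large enough polynomial $P$, the error after the extension step is thus $e'\le P(e+\zeta)$.

If $e'\le1/P$, Lemma 3.4(b) shows that the empirical Hessian at $W$ is at least $\lambda/2$. The empirical gradient at $\Sigma$ has norm at most $\zeta$. By Taylor's theorem, the error after the Newton step is
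$$e''\le(2/\lambda)(\zeta+Qe'^2)\le P(\zeta+e'^2).$$

Initially $e=0$. If $e\le2P\zeta$, then $e'\le3P^2\zeta\le1/P$, and $e''\le P\zeta(1+9P^4\zeta)\le2P\zeta$. The lemma follows by induction. □

*Proof (of Theorem 3.1).* Lemmas 3.3 and 3.5 hold together with probability at least $0.8$. Take $\zeta$ to be a sufficiently small inverse polynomial in $P$ and $1/\varepsilon$.

A record is cut with probability at most $3\alpha d^3<\varepsilon$. So a pair that is read together with probability at least $\varepsilon$ appears in some uncut record, and belongs to $E_d$. This gives (b).

On uncut records, $|h-h_\Sigma|\le\mathrm{poly}(\kappa)\,P\zeta\,\|\mathbf x\|$, which contributes at most $\varepsilon/2$ to the excess risk. Jensen's inequality gives $\mathbf Eh_\Sigma^4\le\mathbf Ey^4\le3$. By Cauchy–Schwarz, cut records then contribute at most $\sqrt{3\cdot3\alpha d^3}=\varepsilon/2$. This gives (a).

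Each iteration solves polynomially many linear systems of dimension at most $d^2$, which gives the running time. □

## 4. Hardness with many rounds

In this section every attribute is a linear form in independent Gaussian latent variables, plus its own independent standard normal noise, always written $\xi$.

### 4.1. Steering a statistic to zero

Reading $X=sa+\xi$ multiplies the likelihood of a latent value $a$ by a factor proportional to $\exp(sXa-s^2a^2/2)$. After several readings the likelihood is proportional to $\exp(ha-\Lambda a^2/2)$. All the information about the sign of $a$ is then in the coefficient $h$, and the next procedure removes it.

Fix an integer $\ell$, and let $\delta=2^{-\ell}$ and $C_0=2^{24}$. The *steering attributes for $a$* are $C_0\ell$ copies of $sa+\xi$ for each power of two $s\in[2^{-\ell-9},1]$.

**Procedure 2** Steer

Input: a starting value $h$ and a cap $H\le1$.

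1. If $|h|\le\delta$, succeed. Otherwise, if $|h|>H$ or $C_0\ell$ attributes have been read, fail.
2. Let $s$ be the power of two in $(2^{-9}|h|,\,2^{-8}|h|]$. Read a fresh attribute $X=sa+\xi$, set $h\leftarrow h+sX$, and return to step 1.

The procedure takes at most $C_0\ell$ rounds, and adds at most $C_0\ell H^2$ to $\Lambda$.

**Lemma 4.1.** *Fix $a$ with $H|a|\le1/16$. Started from $h_0$, Steer fails with probability at most $\sqrt{|h_0|/H}+2^{-\ell}$.*

*Proof.* For all real $w$,
$$\sqrt{|1+w|}\le1+w/2-w^2/8+5|w|^3 .$$
For $|w|\le1/2$ this is Taylor's theorem. For $|w|\ge1/2$ it follows from $\sqrt{|1+w|}\le1+|w|/2$ and $5|w|^3\ge|w|+w^2/8$.

One step multiplies $h$ by $1+w$, where $w=sX/h$. Put $c=s/|h|\in(2^{-9},2^{-8}]$. Then $w$ is normal with variance $c^2$, and its mean has absolute value $c^2|ha|\le c^2/16$. Also $\mathbf E|w|^3\le2c^3$. Hence
$$\mathbf E\sqrt{|1+w|}\le1+c^2/32-c^2/8+10c^3\le1-c^2/32\le1-2^{-23}.$$
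So $\sqrt{|h|}$, stopped when the procedure ends, is a nonnegative supermartingale. It exceeds $\sqrt H$ with probability at most $\sqrt{|h_0|/H}$. The probability that $|h|$ stays in $(\delta,H]$ through all $C_0\ell$ steps is at most $(1-2^{-23})^{C_0\ell}\delta^{-1/2}\le2^{-\ell}$. □

*Proof (of Theorem 2.3).* Let $\ell=\lfloor(r-2)/C_0\rfloor$ and $a\sim\mathcal N(0,1)$. Take $x_1=a+\xi$, $x_2=\pm a+\xi$, the steering attributes for $a$, and an independent label. The two signs give $O(r)$-conditioned covariances with $\Sigma_{12}=\pm1$.

The observer reads $x_1$ and runs Steer from $h=x_1$ with $H=1/16$. It reads $x_2$ only on success. With constant probability, $|a|\le1$ and $|x_1|\le2^{-8}$. So by Lemma 4.1, $x_2$ is read with constant probability.

Before $x_2$ is read, the two models produce identical records. On success, the conditional law of $a$ is normal with mean at most $\delta$ in absolute value. The two conditional laws of $x_2$ are thus within $O(\delta)$ in total variation. Distinguishing the models therefore takes $\Omega(2^\ell)$ examples. □

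### 4.2. Carrying a parity along a chain

Let $n$ be large, $T,q\le n$ and $100\log_2n\le\ell\le n$. Fix a secret $\sigma$ of $\mathrm{XOR}(T,q)$. With no attempt at economy, set
$$V=n^{16},\qquad H=n^{-18},\qquad R=n^{67},\qquad K=n^{89}.$$

A *chain* has latent variables $a_{0,1}\sim\mathcal N(0,V^2)$ and $a_{t,i}\sim\mathcal N(0,R^2)$, for $t\in[T]$ and $i\in[K]$. For each $t\in[T]$, each $\zeta\in[q]$, each index $i$ of layer $t-1$ and each index $i'$ of layer $t$, consider the forms
$$u=\sigma_t(\zeta)\,a_{t-1,i},\qquad v=a_{t,i'}-u .$$
The chain contains the *probe* $v+\xi$, steering attributes for $u$, and steering attributes for $v$. The names of the attributes do not depend on $\sigma$.

The observer draws $z\in[q]^T$ uniformly and sets $i_0=1$. Write $a_t=a_{t,i_t}$ for the latent selected in layer $t$, and $u_t=\sigma_t(z_t)a_{t-1}$. In layer $t=1,\dots,T$ the observer does the following.

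1. It reads the $K$ probes $X_i=a_{t,i}-u_t+\xi$ in one batch. It lets $i_t$ be the first $i$ with $|X_i|\le n^{-21}$. Put $v_t=a_t-u_t$.
2. It runs Steer on $u_t$ from $-\sum_{i\ne i_t}X_i/(R^2+1)$, and on $v_t$ from $X_{i_t}$, both with cap $H$.

If there is no such $i$, or if either run fails, the chain *fails* and nothing more is read from it. The observer never uses $\sigma$, and it takes $O(T\ell)$ rounds. In a successful chain,
$$|a_T-\chi(z)a_0|\le\sum_t|v_t|. \tag{2}$$

**Lemma 4.2.** *Given any $z$ and any $a_0$ with $|a_0|\le V$, with probability at least $1/2$ the chain succeeds and $|v_t|\le2n$ for all $t$.*

*Proof.* Suppose the earlier layers went as claimed, so that $|u_t|\le V+2n^2\le2V$. Given $u_t$, the probes are independent $\mathcal N(-u_t,R^2+1)$. Each qualifies with probability at least $n^{-21}/(2R)=n/(2K)$. So one of them qualifies except with probability $e^{-n/2}$.

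Except with probability $2^{-n}$, all probe noises are at most $n$ in absolute value and $|\sum_iX_i|\le2VK+2nR\sqrt K$. In that case $|v_t|\le2n$, and both runs of Steer start from values of size at most $n^{-21}$. Also $H|u_t|$ and $H|v_t|$ are at most $1/16$. By Lemma 4.1, the layer goes wrong with total probability $O(n^{-3/2})$. There are at most $n$ layers. □

By (2), a successful chain relates its two ends through the parity $\chi(z)$. The next lemma says that it reveals essentially nothing else about $\sigma$.

Let $\tau$ be the record of the chain. Its *outcome* is $(\tau,a_0,a_T)$ on success and $\tau$ on failure. The *trivial secret* has all signs equal to $+1$.

**Lemma 4.3.** *Fix $z$. The outcome under $\sigma$ is within total variation $O(n^{69}2^{-\ell})$ of the outcome under the trivial secret with $a_0$ replaced by $\chi(z)a_0$.*

*Proof.* Given the earlier records and selected latents, the law of layer $t$ depends on $\sigma$ and on those latents only through $u=u_t$. The unselected latents $a_{t,i}$ appear in nothing read later, so we integrate them out. For a successful layer with record $\tau_t$, the joint density of $(\tau_t,a_t)$ is then
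$$k_t(\tau_t,a\mid u)=F(\tau_t)\exp\Big(-\frac{a^2}{2R^2}+hu-\frac{\Lambda_tu^2}2+h'(a-u)-\frac{\Lambda_t'(a-u)^2}2\Big). \tag{3}$$
Here $F,h,h',\Lambda_t,\Lambda'_t$ are functions of $\tau_t$ alone, and $\Lambda_t\le K/R^2+C_0\ell H^2$.

The two starting values in step 2 are exactly the contributions of the probes to $h$ and $h'$. So $h$ and $h'$ are the final values of the two runs of Steer, and $|h|,|h'|\le\delta$. It follows that
$$\Big|\log\frac{k_t(\tau_t,-a\mid-u)}{k_t(\tau_t,a\mid u)}\Big|\le2\delta\,(2|u|+|a|). \tag{4}$$

Let $e$ be the last layer entered, which is determined by $\tau$. Change variables to $a_t'=\omega_ta_t$, where $\omega_t=\prod_{t<s\le e}\sigma_s(z_s)$. Then $u_t=\omega_ta'_{t-1}$ and $\omega_e=1$. The joint density of $\tau$ and the new variables has three kinds of factors:

- the density of $a'_0$, which is even;
- $k_t(\tau_t,\omega_ta'_t\mid\omega_ta'_{t-1})$ for each successful layer;
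- if layer $e$ failed, the density of $\tau_e$ given $u_e=a'_{e-1}$.

The density under the trivial secret is the same product with every $\omega_t$ removed. Except with probability $2^{-n}$, all latents are at most $nR$ in absolute value. By (4), the two densities then differ by a factor of at most $\exp(6\delta n^2R)$. Finally, on success $a'_0=\chi(z)a_0$ and $a'_T=a_T$. □

### 4.3. The reduction

Set
$$Y=n^3,\qquad Z=n^7,\qquad N=n^{10},\qquad M=n^{24}.$$
An example consists of a label $y\sim\mathcal N(0,1)$ and $M$ independent chains with the same secret. Each chain receives the further attributes
$$p_i=a_{T,i}+Yy+\xi\quad(i\in[K]),\qquad o=a_0/Z+\xi .$$

The observer runs all chains in parallel. It then reads $p=p_{i_T}$ in every successful chain, and *accepts* the chain if $|p|\le Y$. Last, it reads $o$ in the first $N$ accepted chains, or in all of them if there are fewer. The total is $O(T\ell)$ rounds.

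There are $O(MTqK^2\ell^2)=O(n^{206})$ attributes. We pad with unread standard normal attributes to $d=n^{210}$.

The largest eigenvalue of $\Sigma$ is at most its trace, which is $O(dR^2)\le d^2$. To bound the smallest, let $c$ be the vector of coefficients of $y$ in $\mathbf x$, so that $\|c\|^2\le dY^2$. Then
$$\mathrm{Var}(w^\top\mathbf x+w_0y)\ge\|w\|^2+(w^\top c+w_0)^2\ge\frac{\|w\|^2+w_0^2}{2+2\|c\|^2}.$$
So $\Sigma$ is $d^2$-conditioned.

Call a draw *typical* if $y$ and all noises, other than those of the attributes $o$, are at most $n$ in absolute value. This fails with probability at most $2^{-n}$. In a typical draw, every successful chain has $|v_t|\le2n$ for all $t$. By (2), every accepted chain then satisfies
$$|a_T-\chi(z)a_0|\le2n^2,\qquad|a_0|/Z\le2n^{-3}. \tag{5}$$

**Lemma 4.4.** *For every secret, the Bayes risk is $O(n^{-2})$.*

*Proof.* Fix $y$ with $|y|\le n$. A chain has $|\chi(z)a_0+Yy|\le Y/2$ with probability at least $Y/(3V)$. By Lemma 4.2 and (2), it is therefore accepted with probability at least $Y/(7V)=n^{-13}/7$. The chains are independent given $y$. By Chernoff's bound, at least $N$ are accepted except with probability $2^{-n}$.

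Let $\hat y$ be the average of $(p-Z\chi(z)o)/Y$ over the first $N$ accepted chains. In a typical draw, (5) shows that $\hat y-y$ is $O(1/n)$ plus a term coming from the noises of the $o$'s. That term is centered normal with variance $Z^2/(NY^2)=n^{-2}$.

Predict $\hat y$ clipped to $[-n,n]$, or $0$ if too few chains are accepted. The exceptional events contribute $2^{-\Omega(n)}$ to the risk. □

**Lemma 4.5.** *There is a $\mathrm{poly}(n)$-time procedure that turns $M$ samples of $\mathrm{XOR}(T,q)$ into one labelled record, with the following properties.*

*(a) In the planted case with secret $\sigma$, the output is within total variation $O(n^{93}2^{-\ell})$ of a true labelled record.*

*(b) In the null case, the output is within total variation $O(1/n)$ of a law under which $y\sim\mathcal N(0,1)$ is independent of the record.*

*Proof.* Assign one sample $(z,\beta)$ to each chain. Draw $y$, the latents and the noises. Run the observer under the trivial secret, using the given vectors $z$.

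Only the values $o$ are produced differently. Let $\mu=a_0/Z$, and draw $G\sim\mathcal N(\mu,1)$. Output $|G|$ times a random sign of mean $2\beta\tanh(\mu|G|)$. If that number is outside $[-1,1]$, use a uniform sign instead. By (5), in a typical draw this exception has probability at most $2^{-n}$.

(a) Given $z$, we have $\mathbf E\beta=\chi(z)/2$. So, outside the exception, the sign has mean $\chi(z)\tanh(\mu|G|)$. This is the conditional mean of the sign of an $\mathcal N(\chi(z)\mu,1)$ variable given its absolute value. Up to total variation $O(N2^{-n})$, the procedure therefore outputs $o=\chi(z)a_0/Z+\xi$.

A true labelled record is a function of the $M$ outcomes, of $y$, and of fresh noise. Applying Lemma 4.3 to each chain gives (a).

(b) Now the sign is uniform. Given all other variables, the values $o$ are independent, each with law $\frac12\mathcal N(\mu,1)+\frac12\mathcal N(-\mu,1)$. The $\chi^2$-divergence of this law from $\mathcal N(0,1)$ is $\cosh(\mu^2)-1$, which is at most $16n^{-12}$ in a typical draw. By Pinsker's inequality, replacing all the $o$'s by independent standard normals costs $O(\sqrt{Nn^{-12}})=O(1/n)$ in total variation.

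After this replacement, the record depends on $y$ only through the values $p$. By (3), given the record $\tau$ of a successful chain, $(a_0,\dots,a_T)$ is Gaussian. Its precision matrix $\Pi$ satisfies
$$\mathbf 1^\top\Pi\mathbf 1=V^{-2}+TR^{-2}+\sum_t\Lambda_t=V^{-2}+O(n^{-34})\le2V^{-2}.$$
By Cauchy–Schwarz, $\mathrm{Var}(a_T\mid\tau)\ge1/(\mathbf 1^\top\Pi\mathbf 1)\ge V^2/2$.

Deleting the term $Yy$ from every $p$ therefore costs Kullback–Leibler divergence at most $MY^2y^2/V^2=y^2/n^2$, given $y$ and the records $\tau$. This is another $O(1/n)$ in total variation, and it leaves a record independent of $y$. □

Every comparison made in this procedure involves a quantity whose conditional density is at most $2^{\mathrm{poly}(n)}$. Working with polynomially many bits thus changes the rounded output by an exponentially small amount in total variation.

*Proof (of Theorem 2.1).* Suppose such a learner runs in time $d^c$ with $c\ge1$. It then uses $m\le n^{210c}$ examples. Choose the parameters as follows.

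- Under (i), take $q=n$ and $\ell=\lceil(210c+100)\log_2n\rceil$. Let $T$ be a constant for which $\mathrm{XOR}(T,n)$ is hard with $M(m+n)$ samples. The observer uses $O(\log d)$ rounds.
- Under (ii), take $q=2$ and $T=\ell=n$. The observer uses $O(n^2)\le d^{1/100}$ rounds.

For large $n$, the observer has at most $r(d)$ rounds in both cases. By Lemma 4.4, the Bayes risk is at most $d^{-1/200}$. So the learner's guarantee applies. The observer does not depend on the secret, and we may hand it to the learner.

Choose a constant $B$ with $\mathbf E\min\{y^2,B\}\ge1-\gamma/4$. Use Lemma 4.5 to produce $m$ training examples and $n$ test examples, and run the learner to obtain $h$. Answer "planted" if the test average of $\min\{(h-y)^2,B\}$ is at most $1-\gamma/2$.

In the planted case, the whole sample is within $O((m+n)n^{93}2^{-\ell})=o(1)$ of a true sample. So we answer "planted" with probability at least $2/3-o(1)$.

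In the null case, the test examples are independent of $h$. Among constants $b$, the value $\mathbf E\min\{(b-y)^2,B\}$ is smallest at $b=0$. By Lemma 4.5(b), every predictor therefore has expected clipped loss at least $1-\gamma/4-O(B/n)$. So we answer "planted" with probability $o(1)$.

This polynomial-time test has constant advantage, contradicting the assumption. □

## 5. Conclusions and Open Questions

When attributes are missing at random, the selection rule can be ignored in the likelihood, but it still decides whether efficient learning is possible. For Gaussian linear regression, $O(\log d)$ rounds of adaptivity can always be undone in polynomial time. Under sparse LPN, any larger order of growth can defeat every efficient predictor. In particular, no polynomial-time version of EM or imputation has a general guarantee for such data.

Three questions remain.

- Algorithm 1 uses the order in which the attributes were read. The lower bound holds with or without that order, but we do not know whether few rounds remain tractable when it is withheld.
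- Our hard instances have polynomial condition number and contain no complete records. The complexity of prediction at constant condition number is open.
- The polynomial in Theorem 3.1 has large degree. It would be interesting to approach the sample size of Proposition 2.2 efficiently.
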